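# Minimax Estimation of Linear Functionals in High Dimensional Linear Models: How Sparsity of Coefficients and Sparsity of Eigenvalues Combine

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two kinds of structure can make a linear functional $\boldsymbol\beta^\top x$ estimable when the predictors outnumber the observations: sparsity of the coefficients $\boldsymbol\beta$, and decay of the eigenvalues of the predictor covariance. Zhao, Zhou and Liu (2024) showed that the two can compensate for each other. In this paper, we determine the optimal trade-off for Gaussian designs with unknown covariance. We prove minimax upper and lower bounds for arbitrary coefficient and eigenvalue profiles, both at a fixed sparse $x$ and at a random test point. Suppose that the squared error of $k$-term approximation of $\boldsymbol\beta$ decays as $k^{-b}$ and the $j$th eigenvalue as $j^{-a}$. The minimax squared errors in the two problems then have exponents $\min\{1,r\}$ and $\min\{(a+b)/(1+a+b),r\}$, where $r=a+b$ if $2a+b\ge1$ and $r=b+ab/(1-2a)$ otherwise. The threshold for root-$n$ estimation of a coefficient is therefore $a+b=1$. Slow eigenvalue decay does not improve the exponent on its own, and sparsity of $\boldsymbol\beta$ determines how much of it can be used. At a fixed point, the optimal rate is attained by a convex program.

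Keywords: Approximate sparsity, eigenvalue decay, minimax lower bound, pointwise estimation, unknown covariance

## 1 Introduction

Regression with more predictors than observations requires structural assumptions. The usual one is that a few coefficients carry most of the signal. In many data sets the effects are spread over many predictors, while the predictors are strongly correlated and so have a small effective dimension. Often each kind of structure is present only to a moderate degree.

This paper concerns the estimation of $\gamma_x=\boldsymbol\beta^\top x$ in that situation. Zhao et al. (2024) call the second kind of structure *sparsity of eigenvalues*. They propose an estimator that uses both kinds, and analyze it under a complementary condition that bounds the product of a spectral quantity and the error of an initial estimator. Their explicit examples have bounded rank, a bounded number of dominant eigenvalues, or exponentially decaying eigenvalues, and they give no lower bounds. This leaves open how much of one type of sparsity can replace the other, and what the best possible error is when both are weak.

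Polynomial decay illustrates our answer. Suppose that $\sum_{j\ge k}\beta_{(j)}^2\le k^{-b}$, where the coefficients are ordered by magnitude, and that the unknown covariance $\Sigma$ satisfies $\lambda_j(\Sigma)\le j^{-a}$. Define

$$
r=\begin{cases}a+b,&2a+b\ge1,\\ b+\dfrac{ab}{1-2a},&2a+b<1.\end{cases}\tag{1.1}
$$

For large $p$, the minimax squared error is $n^{-\min\{1,r\}}$ for a coefficient and $n^{-\min\{(a+b)/(1+a+b),r\}}$ for prediction, up to logarithmic factors. In the first three rows of Table 1, two assumptions that are each too weak for the parametric rate give it jointly. In the last three, eigenvalue decay that does not by itself permit consistent prediction improves the rate once $\boldsymbol\beta$ is slightly sparse.

Table 1: Exponents of the minimax squared error

| $(a,b)$ | One coefficient | Prediction | Prediction, $\Sigma$ known |
|---|---|---|---|
| $(3/5,\,0)$ | 3/5 | 3/8 | 3/8 |
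| $(0,\,3/5)$ | 3/5 | 3/8 | 3/8 |
| $(3/5,\,3/5)$ | 1 | 6/11 | 6/11 |
| $(1/4,\,0)$ | 0 | 0 | 1/5 |
| $(0,\,1/10)$ | 1/10 | 1/11 | 1/11 |
| $(1/4,\,1/10)$ | 3/20 | 3/20 | 7/27 |

For prediction, Raskutti et al. (2011) found minimax rates over $\ell_q$ balls without spectral decay, and van de Geer and Lederer (2013) showed that correlation can improve bounds for the LASSO. For dense coefficients, the role of the spectrum has been studied for ridge regression, spectral thresholding and linear rules (Tsigler and Bartlett, 2023; Silin and Fan, 2022; Ayme and Loureiro, 2025). Sums of squared tail eigenvalues, which we also use, appear in the first of these papers. When $\Sigma$ is known, one expects the exponents to add, because entropy numbers are submultiplicative (Carl and Stephani, 1990) and entropy governs minimax rates (Yang and Barron, 1999). The second case of (1.1) shows that this reasoning can fail when $\Sigma$ is unknown.

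For linear functionals, the exactly sparse case is treated by Zhang and Zhang (2014), Javanmard and Montanari (2014), Cai and Guo (2017) and Xie and Huang (2026), among others. The two results closest to ours do not use eigenvalue decay. Bradic et al. (2019) show that root-$n$ estimation is possible exactly when either $\boldsymbol\beta$ or the relevant row of $\Sigma^{-1}$ has approximation index above $1/2$. For $\boldsymbol\beta$ this means $b>1$, which corresponds to the endpoint $a=0$ of our threshold. Lu (2026) finds the minimax rate for dense $\boldsymbol\beta$ when $p\asymp n$, $p>n$ and $\Sigma$ has a bounded condition number. We know of no published minimax rate that depends jointly on the two profiles.

Our starting observation is that a block of $nt$ coefficients can be handled in two ways. An $\ell_1$ constraint is effective on predictors with small idiosyncratic variance. On the remaining predictors, if there are not too many, the block can be replaced by a combination of observed rows. The two errors balance when the second group has about $nt^2$ members.

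First, we use this observation to build a convex set that approximates the parameter space and has a small Gaussian width modulo a subspace of low dimension. Estimators for both types of test points follow from it. Second, we show that the same balance limits every estimator, because a factor loading on $nt$ of $nt^2$ predictors can be hidden. By linking about $\log n$ such factors in a chain, we make an exact linear relation indistinguishable from a noisy one. This gives the lower bound at a fixed point.

Section 2 sets up the problem and describes the estimators. Section 3 states the results on the convex set and on hidden factors, and Section 4 derives the minimax rates. Section 5 discusses limitations. All proofs are in the Supplementary Materials, which follow the references.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The pseudoinverse and smallest singular value of $A$ are $A^+$ and $s_{\min}(A)$. For a subspace $U$, $P_U$ is the orthogonal projection onto $U$ and $Q_U=I-P_U$. For a bounded set $\mathcal T$, let $\mathrm{rad}(\mathcal T)=\sup_{y\in\mathcal T}\|y\|$ and $\omega(\mathcal T)=E\sup_{y\in\mathcal T}\xi^\top y$, where $\xi$ is standard normal. Sums of sets are Minkowski sums. The letters $c,C$ denote positive universal constants that may change between occurrences, and $C_0,C_1,C_2$ are fixed, sufficiently large universal integers.

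## 2 A unified framework for the two types of sparsity

We observe $n$ independent pairs from the model

$$
Y_i=X_i^\top\boldsymbol\beta+\epsilon_i,\qquad X_i\sim N(0,\Sigma),\qquad \epsilon_i\sim N(0,\sigma^2),\tag{2.1}
$$

where $X_i\in\mathbb R^p$ is independent of $\epsilon_i$ and $\sigma>0$.

### 2.1 The parameter space

A *profile* is a non-increasing nonnegative sequence whose first term is positive and whose terms beyond index $p$ are zero. For two profiles $\tau$ and $\lambda$, let

$$
\Theta=\Big\{(\boldsymbol\beta,\Sigma):\ \sum_{j\ge k}\beta_{(j)}^2\le\tau_k\ \text{ and }\ \lambda_k(\Sigma)\le\lambda_k\ \text{ for }1\le k\le p\Big\}.
$$

This covers bounded sparse vectors, weak $\ell_q$ balls, dense vectors, and sums of sparse and dense vectors. It also covers factor models, since $\lambda_1$ may be of order $p$. There is no restriction on the eigenvectors and no lower bound on the eigenvalues. Estimators may be randomized and may use $\tau$, $\lambda$ and $\sigma$. We study the two types of test points considered by Zhao et al. (2024).

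**Example 1.** Let $x\ne0$ be fixed, with $s_x$ nonzero entries. Put $\kappa_x^2=x^\top\Sigma^+x$ if $x$ is in the column space of $\Sigma$, and $\kappa_x=\infty$ otherwise. In fixed dimension the efficient variance is $\sigma^2\kappa_x^2/n$. We therefore use the normalized risk

$$
\mathcal R_x=\inf_{\hat\gamma_x}\ \sup_{\Theta:\,\kappa_x<\infty}\ \kappa_x^{-2}E(\hat\gamma_x-\gamma_x)^2 .
$$

**Example 2.** Let $x\sim N(0,\Sigma)$ be independent of the data, and set $\mathcal R_{\rm pred}=\inf_{\hat\gamma_x}\sup_\Theta E(\hat\gamma_x-\gamma_x)^2$. The estimator need not be linear in $x$.

The rates are described by two functions,

$$
\Psi(n)=\max_{1\le m\le n}\min\Big\{\frac{\sigma^2m}{n},\ \tau_m\lambda_m\Big\},\qquad
\Phi(n,h)=\max_{t=1,2,\dots}\tau_{nt}\min\{h,\ t\lambda_{nt^2}\}.\tag{2.2}
$$

We write $\Phi(n)=\Phi(n,\lambda_1)$. This is non-increasing in $n$, and $\Phi(n)\ge\tau_n\lambda_n$.

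Let $\ell=\log\{np(2+\tau_1\lambda_1/\sigma^2)\}$. Throughout, we assume that $n/\ell^4$ exceeds a sufficiently large universal constant. Let $n_-$ be the largest power of two not exceeding $n/\ell^3$, and put

$$
n_0=4n_-,\qquad L=\lceil2\log_2n\rceil,\qquad n_+=(2L+1)C_1n .
$$

### 2.2 Construct a surrogate set from both sources of information

For each power of two $k\le p$, let $\boldsymbol\beta^{[k]}$ keep the entries of $\boldsymbol\beta$ with ranks $k,\dots,2k-1$ and set the others to zero. Sums over $k$ always run over powers of two. Then $\boldsymbol\beta=\sum_k\boldsymbol\beta^{[k]}$ and

$$
\boldsymbol\beta^{[k]}\in\sqrt{\tau_k}\,\mathcal C_k,\qquad \mathcal C_k=\{g:\|g\|\le1,\ \|g\|_1\le\sqrt k\}.
$$

For large $k$ the set $\mathcal C_k$ is too wide, so we replace it by a set built from a small part of the design. Let $m$ be a power of two with $C_0\ell\le m\le n_-$. For $k>n_0$, define

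$$
d_k=\lfloor k^2/n_0\rfloor,\qquad
\vartheta_k=\lambda_m+\Big(\frac1{n_0}\sum_{j=m+1}^{m+d_k}\lambda_j^2\Big)^{1/2}+\lambda_1e^{-2\ell}.
$$

**Algorithm 1: The surrogate set**

1. (Peeling) Start from $G_0=\{1,\dots,p\}$. While $G_i\ne\emptyset$, take $8m$ unused rows and form $4m$ linear combinations of the predictors in $G_i$, with independent standard normal weights. Regress each predictor in $G_i$ on these combinations. Let $G_{i+1}$ consist of the $\lfloor|G_i|/2\rfloor$ predictors with the largest residual sums of squares.
2. (Ellipsoids) Take $n_0$ unused rows $\mathbf X'$. For $k>n_0$, let $S_k$ be the first $G_i$ with $|G_i|\le d_k$. Let $\mathcal E_k$ be the set of vectors $g$ supported on $S_k$ such that $g_{S_k}=(\mathbf X'_{S_k})^\top z$ for some $\|z\|\le4(n_0\vartheta_k)^{-1/2}$.
3. (Blocks) Set $K^{(m)}=\sum_{k\ge m}\sqrt{\tau_k}K_k$, where
$$
K_k=\begin{cases}\mathcal C_k,&k\le n_0,\\ \{g\in\mathcal C_k:g_{S_k}=0\}+\mathcal E_k,&k>n_0,\ \vartheta_k<\lambda_1,\\ \{0\},&k>n_0,\ \vartheta_k\ge\lambda_1.\end{cases}
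$$

The algorithm uses at most $20n/\ell^2$ rows and no responses.

**Remark 1.** *Step 1 combines the randomized range finder (Halko et al., 2011; see also Fan and Liao, 2022) with variance screening (Johnstone and Lu, 2009). It screens residual variances because one strong factor can make all marginal variances equal.*

### 2.3 Estimators for a fixed point and for prediction

Put $\Delta_m=C_2\ell^2\{\tau_m\lambda_m+\Phi(n_-)+\sigma^2e^{-\ell}/n\}^{1/2}$. Both estimators below are finally clipped to $[-\sqrt{\tau_1}\|x\|,\sqrt{\tau_1}\|x\|]$. This interval contains $\gamma_x$, so clipping cannot increase the error.

**Algorithm 2: Estimator of $\gamma_x$ for a fixed $x$**

1. Run Algorithm 1 with $m=n_-$ and put $K=\sum_{k\ge1}\sqrt{\tau_k}K_k$.
2. With $(\mathbf X,\mathbf Y)$ the unused observations, return $\hat w^\top\mathbf Y$, where $\hat w$ minimizes
$$
J(w)=\sup_{g\in K}|g^\top(\mathbf X^\top w-x)|+(\sigma+2\sqrt n\,\Delta_m)\|w\|.\tag{2.3}
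$$

Problem (2.3) is a second-order cone program of polynomial size. Trading worst-case bias against variance in this way is classical (Donoho, 1994). Here the worst case is taken over the surrogate set, which need not contain $\boldsymbol\beta$.

For prediction, let $m_*$ be the largest $j\in\{1,\dots,n\}$ with $\tau_j\lambda_j\ge\sigma^2j/n$. If there is no such $j$, we predict zero. Otherwise we proceed as follows.

**Algorithm 3: Estimator of $\gamma_x$ for prediction**

1. Take the smallest power of two that is at least $\max\{m_*+1,C_0\ell\}$, and let $m$ be the minimum of this number and $n_-$. Run Algorithm 1.
2. Take $n_1=\lfloor n/4\rfloor$ unused rows $\mathbf X''$. Let $\mathcal F_1$ be a maximal $6\Delta_m$-separated subset of $K^{(m)}$ in the seminorm $\|\mathbf X''g\|/\sqrt{n_1}$.
3. Let $\mathcal F_2$ be a smallest Euclidean $\Delta_m/\sqrt{\lambda_1}$-net of the $m$-sparse vectors of norm at most $\sqrt{\tau_1}$.
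4. Return $\hat f^\top x$, where $\hat f$ is the least squares estimator over $\mathcal F_1+\mathcal F_2$ on the unused observations.

## 3 Properties of the surrogate set and of hidden factors

### 3.1 A general result on the surrogate set

**Proposition 1.** *Let $(\boldsymbol\beta,\Sigma)\in\Theta$. With probability at least $1-e^{-2\ell}$ over Algorithm 1, there is a subspace $U$ with $\dim U\le Cm\ell$ and $\|Q_U\Sigma^{1/2}\|^2\le\lambda_m$ such that the following hold.*

*(i) Some $g\in K^{(m)}$ satisfies $\|g-\sum_{k\ge m}\boldsymbol\beta^{[k]}\|_\Sigma\le\Delta_m$.*

*(ii) The set $\mathcal T=Q_U\Sigma^{1/2}K^{(m)}$ satisfies $\mathrm{rad}(\mathcal T)+\omega(\mathcal T)/\sqrt{n_0}\le\Delta_m$.*

*(iii) Every $g\in K^{(m)}$ satisfies $\|g\|_\Sigma\le\sigma e^{C\ell}$.*

The subspace $U$ depends on $\Sigma$ and is used only in the analysis. To see the gain, take $k=nt$ and $\Sigma=\lambda_kI_k$, padded with zeros. Then $\omega^2(\Sigma^{1/2}\mathcal C_k)/n$ is of order $t\lambda_{nt}$. Passing to the surrogate set replaces terms of this form by the terms $t\lambda_{nt^2}$ in (2.2).

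### 3.2 Sparse factors that cannot be learned

Fix positive integers $\nu,t,M$, and put $k=Mt$ and $d=Mt^2$. Draw a unit vector $u\in\mathbb R^d$ as follows. Split the coordinates into $k$ groups of size $t$, choose one position uniformly in each group, and fill these positions with an independent uniform point of the unit sphere of $\mathbb R^k$. For $\eta\in\mathbb R^\nu$, let $\mathbb P_\eta$ be the law of

$$
W=Z(I-uu^\top)+\sqrt t\,\eta u^\top,\tag{3.1}
$$

where $Z\in\mathbb R^{\nu\times d}$ is standard Gaussian and independent of $u$. Let $\mathbb Q$ be the law of $Z$. Note that $Wu=\sqrt t\,\eta$ exactly. The relations $t=k/M=\sqrt{d/M}$ reflect the two regimes of sparse principal component analysis (Birnbaum et al., 2013).

**Lemma 1.** *Let $M\ge C(\nu+\log t)$. Each $\mathbb P_\eta$ has a density $\Lambda_\eta\in L^2(\mathbb Q)$. Put $\mathcal K(\eta,\eta')=E_{\mathbb Q}\Lambda_\eta\Lambda_{\eta'}$. If $\eta$ and $\eta'$ are arbitrarily dependent and each has law $N(0,s^2I_\nu)$ with $s^2\le2$, then*

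$$
E\log\mathcal K(\eta,\eta')\le\frac2M\{\nu+E(\eta^\top\eta')^2\}.
$$

Now let $\nu=n$. Take independent $\xi_0,\dots,\xi_{L-1}\sim N(0,I_n)$, put $\xi_L=0$, and define $\eta_l=\xi_{l-1}-\xi_l$ and $T=\xi_0$. Generate $W_l$ from $\eta_l$ by (3.1), using independent $(u_l,Z_l)$ for $1\le l\le L$.

We call $(T,W_1,\dots,W_L)$ the *complete chain*. In it, $T=t^{-1/2}\sum_lW_lu_l$. The *broken chain* is obtained by replacing $W_L$ with an independent draw from $\mathbb Q$. Given the $u_l$, a row of $(W_1,\dots,W_L)$ then reveals only the differences among $L$ independent standard normal variables. The corresponding entry of $T$ therefore has conditional variance $1/L$.

**Proposition 2.** *If $M\ge C(n+\log t)$, then $\mathrm{KL}(\text{complete chain}\,\|\,\text{broken chain})\le Cn/M$.*

**Remark 2.** *Verzelen and Gassiat (2018) and Kong and Valiant (2018) showed that an unknown covariance can conceal the residual variance. Proposition 2 does this with sparse loadings and large spikes. Its proof controls the overlap of two posterior draws by a second moment, an idea used by Banks et al. (2018), and iterates this control along the chain.*

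## 4 Minimax rates for two types of test points

### 4.1 Results for a fixed $x$

Let $B_n=n^{-1}\lambda_{n_-}\max_{1\le j\le n_-}j\tau_j$.

**Theorem 1.** *For all profiles and every $x\ne0$,*

$$
\mathcal R_x^{1/2}\le\Big(1+\frac C\ell\Big)\frac\sigma{\sqrt n}+C\ell^2\{\Phi(n_-)+B_n\}^{1/2},\tag{4.1}
$$

*and Algorithm 2 attains this bound. If $s_x\le n$, then*

$$
\mathcal R_x\ge\max\Big\{\Big(\frac n{\sigma^2}+\frac{\pi^2}{\lambda_1\tau_{s_x}}\Big)^{-1},\ \frac c{L^2}\,\Phi(n_+,\lambda_{2L})\Big\}.\tag{4.2}
$$

If $j\tau_j$ is non-decreasing for $j\le n_-$, then $B_n\le\Phi(n_-)$ and $B_n$ can be dropped. This covers the range from weak $\ell_1$ balls to fully dense coefficients.

### 4.2 Results for prediction problems

**Theorem 2.** *For all profiles,*

$$
c\{\Psi(n)+\Phi(C_1n)\}\le\mathcal R_{\rm pred}\le C\ell^4\{\Psi(n)+\Phi(n_-)\},
$$

*and Algorithm 3 attains the upper bound. If the estimator may also use $\Sigma$, the minimax risk lies between $c\Psi(n)$ and $C\ell^4\{\Psi(n)+\tau_{n_-}\lambda_{n_-}\}$.*

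With $\Sigma$ known, the two profiles enter only through their product. The terms with $t>1$ in (2.2) are the cost of unknown eigenvectors.

### 4.3 Regular and polynomial profiles

Call a profile $\lambda$ *regular* if $\lambda_{j'}\ge c_0\lambda_j$ whenever $j\le j'\le\min\{2j,p\}$, for a fixed $c_0>0$. Write $\approx$ for equality up to a power of $\ell$ that depends only on $c_0$.

**Corollary 1.** *Let both profiles be regular and $p\ge n_+$. Then*

$$
\mathcal R_{\rm pred}\approx\Psi(n)+\Phi(n).
$$

*If also $s_x\le n$, $\lambda_1\tau_{s_x}\ge\sigma^2/n$ and $B_n\le\sigma^2/n+\Phi(n_-)$, then*

$$
\mathcal R_x\approx\sigma^2/n+\Phi(n).
$$

**Corollary 2.** *Fix $a,b\ge0$, $\sigma$ and $s_x$, and let $\tau_j=j^{-b}$ and $\lambda_j=j^{-a}$ for $j\le p$. Suppose that $\log p=n^{o(1)}$ and $p\ge n^{\zeta}$ for a fixed $\zeta>1$, with $\zeta>1/(1-2a)$ if $2a+b<1$. With $r$ as in (1.1),*

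$$
\mathcal R_x=n^{-\min\{1,r\}+o(1)},\qquad
\mathcal R_{\rm pred}=n^{-\min\{(a+b)/(1+a+b),\,r\}+o(1)}.
$$

*If $a+b<1$, then $n\mathcal R_x\to\infty$. If $a+b>1$ and $a>0$, then $n\mathcal R_x\to\sigma^2$.*

Apart from the boundary case, $a+b>1$ is thus the sharp complementary condition. When it holds with $a>0$, Algorithm 2 attains the fixed-dimensional efficiency bound, including its constant, with no sparsity assumption on $\Sigma^+x$.

## 5 Discussion

For a known covariance, the two types of sparsity multiply. For an unknown covariance, their joint effect is described by $\Phi$, and the same function governs both a coefficient and prediction.

Our results assume Gaussian designs and known profiles, and we have not optimized the logarithmic factors. We do not claim that (4.1) is sharp when $B_n$ dominates. This happens, for example, for exactly sparse vectors with large entries, where debiased estimators apply. Algorithm 3 searches a net, and we do not know whether its rate can always be attained in polynomial time.

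## Supplementary Materials

We use the following standard facts (Davidson and Szarek, 2001; Vershynin, 2018). Let $Z\in\mathbb R^{\nu\times q}$ be standard Gaussian, $\mathcal T\subset\mathbb R^q$ bounded, $f$ a 1-Lipschitz function, and $y>0$. Each inequality below holds with probability at least $1-e^{-y^2/2}$.

- (G1) $s_{\min}(Z)\ge\sqrt\nu-\sqrt q-y$ when $q\le\nu$, and $\|Z\|\le\sqrt\nu+\sqrt q+y$.
- (G2) $\sup_{v\in\mathcal T}\|Zv\|\le\omega(\mathcal T)+(\sqrt\nu+y)\,\mathrm{rad}(\mathcal T)$. In particular, $\|ZA\|\le\|A\|_F+(\sqrt\nu+y)\|A\|$.
- (G3) $f(Z)\le Ef(Z)+y$.

Also, $\chi^2_\nu/\nu\in[1/2,2]$ with probability at least $1-2e^{-c\nu}$. The width $\omega$ is additive over sums of sets and does not increase under orthogonal projections. For any matrix $A$ and index set $G$, the Gaussian maximal inequality gives

$$
\omega\big(A\{g\in\mathcal C_k:\ \mathrm{supp}(g)\subseteq G\}\big)\le C\sqrt{k\ell}\,\max_{j\in G}\|Ae_j\|.\tag{S.1}
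$$

### A Proof of Proposition 1

There are at most $2\ell$ peeling stages and at most $2\ell$ values of $k$. The events used below fail with total probability at most $C\ell pe^{-cm}$, which is at most $e^{-2\ell}$ because $m\ge C_0\ell$.

*Step 1: peeling.* Put $\bar\lambda(d)=d^{-1}\sum_{j=m+1}^{m+d}\lambda_j$, which is non-increasing in $d$. Condition on $G=G_i$. Let $A$ consist of the columns of $\Sigma^{1/2}$ indexed by $G$, and let $\Omega\in\mathbb R^{|G|\times4m}$ be the matrix of random weights. Put $U_i=\mathrm{col}(A\Omega)$ and $v_j=\|Q_{U_i}\Sigma^{1/2}e_j\|^2$.

Let $V$ contain the top $\min\{m,|G|\}$ right singular vectors of $A$. Put $A_2=A(I-VV^\top)$ and $\Omega_1=V^\top\Omega$. Since $A^\top A=\Sigma_{GG}$, eigenvalue interlacing gives $\|A_2\|_F^2\le|G|\bar\lambda(|G|)$. By (G1) and (G3), $\Omega_1$ has full row rank, $\|\Omega_1^+\|\le2/\sqrt m$, and $\|A_2\Omega\|_F\le4\sqrt m\|A_2\|_F$. The identity

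$$
A-A\Omega\Omega_1^+V^\top=A_2-A_2\Omega\Omega_1^+V^\top
$$

then yields $\sum_{j\in G}v_j\le81|G|\bar\lambda(|G|)$.

The rows used at this stage are independent of $(G,\Omega)$. The residual sum of squares of predictor $j$ therefore has law $v_j\chi^2_{8m-\dim U_i}$, and lies in $[2mv_j,16mv_j]$ for all $j\in G$. For a discarded predictor, it is at most twice the average over $G$. Hence $v_j\le C\bar\lambda(|G_i|)$ for $j\in G_i\setminus G_{i+1}$.

Every $j\notin S_k$ is discarded at a stage with $|G_i|>d_k$. For any subspace $U$ containing all the $U_i$, we conclude that

$$
\max_{j\notin S_k}\|Q_U\Sigma^{1/2}e_j\|^2\le C\bar\lambda(d_k)\le C\vartheta_k\sqrt{n_0/d_k}\le Cn_0\vartheta_k/k.\tag{S.2}
$$

The second inequality is Cauchy–Schwarz, and the third uses $d_k\ge k^2/(2n_0)$.

*Step 2: ellipsoids.* Fix $k>n_0$ and condition on $S=S_k$, which we may assume is nonempty. Write $\vartheta=\vartheta_k$, $D=\Sigma_{SS}$ and $\mathbf X'_S=ZD^{1/2}$ with $Z$ standard Gaussian. By the polar decomposition, there is a matrix $O$ with orthonormal columns such that $\Sigma^{1/2}g=OD^{1/2}g_S$ for every $g$ supported on $S$.

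Now let $V$ contain the eigenvectors of $D$ whose eigenvalues exceed $\vartheta$, and put $Q=I-VV^\top$. By interlacing, $V$ has fewer than $m\le n_0/4$ columns, and $\|QD\|_F^2\le(m+n_0)\vartheta^2$. Also $\|QD\|\le\vartheta$. By (G1) and (G2),

$$
s_{\min}(ZV)\ge\sqrt{n_0}/4,\qquad\|QDZ^\top\|\le4\vartheta\sqrt{n_0},\qquad\|Z\|\le2\sqrt{n_0}+\sqrt p,
$$

where the first condition is omitted if $V$ is empty.

Every $g\in\mathcal E_k$ has $g_S=D^{1/2}Z^\top z$ with $\|z\|\le4(n_0\vartheta)^{-1/2}$, so $\|QD^{1/2}g_S\|\le16\sqrt\vartheta$. Put $U_k'=\mathrm{col}(OV)$. The set $Q_{U_k'}\Sigma^{1/2}\mathcal E_k$ thus has radius at most $16\sqrt\vartheta$. It spans at most $n_0$ dimensions, so its width is at most $16\sqrt{n_0\vartheta}$.

Let $h$ be supported on $S$ with $\|h\|\le1$. The minimum norm solution of

$$
(ZV)^\top z=(V^\top DV)^{-1/2}V^\top h_S
$$

satisfies $\|z\|\le4(n_0\vartheta)^{-1/2}$. The corresponding $g\in\mathcal E_k$ has $V^\top g_S=V^\top h_S$, so

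$$
\|g-h\|_\Sigma=\|QD^{1/2}(g_S-h_S)\|\le17\sqrt\vartheta.\tag{S.3}
$$

*Step 3: a single block.* Let $U$ be the sum of all the $U_i$, all the $U_k'$, and the span of the top $\min\{m,p\}$ eigenvectors of $\Sigma$. Then $\dim U\le Cm\ell$ and $\|Q_U\Sigma^{1/2}\|^2\le\lambda_m$. Put $\theta_k=\lambda_m$ for $k\le n_0$, and $\theta_k=\min\{\lambda_1,\vartheta_k\}$ for $k>n_0$. By (S.1), (S.2) and Step 2,

$$
\mathrm{rad}(Q_U\Sigma^{1/2}K_k)+n_0^{-1/2}\omega(Q_U\Sigma^{1/2}K_k)\le C\sqrt{\ell\theta_k}.\tag{S.4}
$$

Moreover, every $h\in\mathcal C_k$ is within $17\sqrt{\theta_k}$ of $K_k$ in $\|\cdot\|_\Sigma$. This is immediate when $K_k$ is $\mathcal C_k$ or $\{0\}$. In the remaining case, keep the part of $h$ outside $S_k$ and apply (S.3) to the part on $S_k$.

*Step 4: summation.* Let $k>n_0$. Use $\lambda_{m+j}\le\min\{\lambda_m,\lambda_j\}$, and split the indices $n_0\le j\le d_k$ into the ranges $n_0t^2\le j<n_0(t+1)^2$. This gives

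$$
\frac1{n_0}\sum_{j=1}^{d_k}\lambda_{m+j}^2\le\lambda_m^2+\sum_{t\le k/n_0}3t\lambda_{n_0t^2}^2\le\lambda_m^2+C\ell\max_{t\le k/n_0}(t\lambda_{n_0t^2})^2 .
$$

For these $t$ we have $\tau_k\le\tau_{n_0t}$. Also $\tau_1\lambda_1e^{-2\ell}\le\sigma^2e^{-\ell}/n$. Hence, for all $k\ge m$,

$$
\tau_k\theta_k\le2\tau_m\lambda_m+C\sqrt\ell\,\Phi(n_0)+\sigma^2e^{-\ell}/n .
$$

Multiply the bounds of Step 3 by $\sqrt{\tau_k}$, sum over $k\ge m$, and use $\Phi(n_0)\le\Phi(n_-)$. This proves (i) and (ii).

Finally, $\|g\|_\Sigma\le\sqrt{\lambda_1}$ on $\mathcal C_k$. On $\mathcal E_k$, we have $\|g\|_\Sigma\le4\lambda_1\|Z\|(n_0\vartheta_k)^{-1/2}\le C\sqrt{p\lambda_1}\,e^{\ell}$. Since $p\tau_1\lambda_1\le\sigma^2e^\ell$, (iii) follows. ∎

### B Proofs of the upper bounds

**Proof of (4.1).** Write $m=n_-$, $\Delta=\Delta_m$ and $\kappa=\kappa_x$. Condition on Algorithm 1, and assume the event of Proposition 1. Then $\boldsymbol\beta=g+h$ with $g\in K$ and $\|h\|_\Sigma\le\Delta$. The vector $h$ does not depend on the unused observations, so $\|\mathbf Xh\|\le2\sqrt n\Delta$ with probability at least $1-e^{-cn}$. Also $|x^\top h|\le\kappa\Delta$. With $\varepsilon$ the noise vector,

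$$
\hat w^\top\mathbf Y-\gamma_x=g^\top(\mathbf X^\top\hat w-x)+\hat w^\top\mathbf Xh-x^\top h+\hat w^\top\varepsilon .
$$

Given the design, the root mean squared error is therefore at most $J(\hat w)+\kappa\Delta$. It remains to exhibit one vector $w$ with small $J(w)$.

Write $\mathbf X=Z\Sigma^{1/2}$ and $x=\Sigma^{1/2}v$ with $\|v\|=\kappa$. Enlarge $U$ so that it contains $v$, and let $w^*$ be the minimum norm solution of $P_UZ^\top w=v$. There are at least $n(1-20/\ell^2)$ rows and $\dim U\le Cn/\ell^2$. By (G1) with $y=2\sqrt\ell$,

$$
\|w^*\|\le(1+C/\ell)\kappa/\sqrt n .
$$

For $g'\in K$, we have $g'^\top(\mathbf X^\top w^*-x)=(Q_U\Sigma^{1/2}g')^\top Z^\top w^*$. The vector $w^*$ depends only on $ZP_U$, so conditionally $Q_UZ^\top w^*\sim N(0,\|w^*\|^2Q_U)$. Apply (G2) with $\nu=1$ and $y=2\sqrt\ell$, using Proposition 1(ii) for the blocks $k\ge m$ and (S.1) for the blocks $k<m$. We obtain

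$$
\sup_{g'\in K}|g'^\top(\mathbf X^\top w^*-x)|\le C\|w^*\|\Big(\sqrt{n_0}\Delta+\sum_{k<m}\sqrt{\ell k\tau_k\lambda_m}\Big)\le C\kappa\big(\Delta+\ell^{3/2}\sqrt{B_n}\big).
$$

Thus, outside an event of probability $Ce^{-2\ell}$ that does not involve $\varepsilon$,

$$
\kappa^{-1}J(\hat w)+\Delta\le(1+C/\ell)\sigma/\sqrt n+C\Delta+C\ell^{3/2}\sqrt{B_n}.
$$

On the exceptional event, clipping bounds the normalized loss by $4\tau_1\|x\|^2/\kappa^2\le4\tau_1\lambda_1$. This contributes at most $C\sigma^2e^{-\ell}/n$ to the risk. Since $\tau_m\lambda_m\le\Phi(n_-)$ and $\ell^2e^{-\ell/2}\le C/\ell$, (4.1) follows. ∎

**Proof of the upper bounds in Theorem 2.** If $m_*$ does not exist, the zero predictor has risk at most $\tau_1\lambda_1=\Psi(n)$. Otherwise $\Psi(n)\ge\sigma^2m_*/n$, and the choice of $m$ gives

$$
\sigma^2m/n\le C\ell\,\Psi(n),\qquad\tau_m\lambda_m\le\Psi(n)+\tau_{n_-}\lambda_{n_-}.\tag{S.5}
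$$

Write $\Delta=\Delta_m$ and $\mathbf X''=Z\Sigma^{1/2}$, and assume the event of Proposition 1. By (G1) and (G2), with probability at least $1-Ce^{-cn}$, the map $Z/\sqrt{n_1}$ changes norms on $U$ by a factor in $[1/2,2]$ and sends $\mathcal T$ into the ball of radius $2\Delta$.

It follows that the points $P_U\Sigma^{1/2}g$, $g\in\mathcal F_1$, are $\Delta$-separated. Since $\Delta\ge\sigma e^{-\ell}$, Proposition 1(iii) and a volume bound give $\log|\mathcal F_1|\le Cm\ell^2$. By maximality, every $g\in K^{(m)}$ has a neighbor $g'\in\mathcal F_1$ with $\|P_U\Sigma^{1/2}(g-g')\|\le20\Delta$, and hence $\|g-g'\|_\Sigma\le22\Delta$.

We also have $\log|\mathcal F_2|\le Cm\ell$, and $\sum_{k<m}\boldsymbol\beta^{[k]}$ is $m$-sparse. Thus $\mathcal F=\mathcal F_1+\mathcal F_2$ contains a point $f_0$ with $\|f_0-\boldsymbol\beta\|_\Sigma\le24\Delta$, and $\log|\mathcal F|\le Cm\ell^2\le Cn/\ell$.

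Let $(\mathbf X,\varepsilon)$ refer to the remaining $n_2\ge n/2$ observations, and put $A_f=\|\mathbf X(f-\boldsymbol\beta)\|$. By a union bound, with probability at least $1-Ce^{-2\ell}$, every $f\in\mathcal F$ satisfies

$$
\tfrac12\|f-\boldsymbol\beta\|_\Sigma^2\le A_f^2/n_2\le2\|f-\boldsymbol\beta\|_\Sigma^2,\qquad|\varepsilon^\top\mathbf X(f-\boldsymbol\beta)|\le C\sigma\ell\sqrt m\,A_f .
$$

The definition of $\hat f$ gives $A_{\hat f}^2\le A_{f_0}^2+C\sigma\ell\sqrt m(A_{\hat f}+A_{f_0})$. Therefore

$$
\|\hat f-\boldsymbol\beta\|_\Sigma^2\le C(\Delta^2+\sigma^2m\ell^2/n).
$$

After clipping, the exceptional events contribute at most $Cp\tau_1\lambda_1e^{-2\ell}\le C\sigma^2/n$. Together with (S.5), this proves the bound.

If $\Sigma$ is known, replace $K^{(m)}$ by the ball of radius $\sqrt{\tau_1}$ in the span $U$ of the top $\min\{m,p\}$ eigenvectors. Projecting $\sum_{k\ge m}\boldsymbol\beta^{[k]}$ onto $U$ leaves a squared $\Sigma$-norm of at most $\tau_m\lambda_m$. Proposition 1 then holds with $\Phi(n_-)$ deleted from $\Delta_m$, and the same proof applies. ∎

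### C Proofs of Lemma 1 and Proposition 2

**Proof of Lemma 1.** Let $u,u'$ be independent and put $\rho=u^\top u'$. Then $\rho$ is symmetric and has the law of $\sum_{i\le k}b_ig_ig_i'$, where the $b_i$ are Bernoulli$(1/t)$, the vectors $g,g'$ are uniform on the sphere, and all are independent. Equivalently, $\rho$ has the law of $Ag_1$, where $A^2=\sum_ib_ig_i'^2\le1$ is independent of $g_1$. Since $1-g_1^2\sim\mathrm{Beta}((k-1)/2,1/2)$ and $k\ge4\nu+2$,

$$
E(1-\rho^2)^{-\nu}\le\prod_{i=1}^\nu\frac{k-2i}{k-1-2i}\le e^{2\nu/M}.\tag{S.6}
$$

Next let $z^2\le k^2/2$. The spherical bound $Ee^{yg_1}\le e^{y^2/(2k)}$ gives $Ee^{z\rho}\le Ee^{z^2A^2/(2k)}$. Write $g'=\xi/\|\xi\|$ with $\xi$ standard normal, so that $\|\xi\|^2/k$ is independent of $g'$ and has mean one. By Jensen's inequality,

$$
Ee^{z\rho}\le E\exp\Big(\frac{z^2}{2k^2}\sum_ib_i\xi_i^2\Big)=\Big[1+\frac{(1-z^2/k^2)^{-1/2}-1}{t}\Big]^k\le e^{z^2/d}.\tag{S.7}
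$$

For $|q|<1$, consider the Mehler kernel

$$
\mathcal M_q(y,y')=(1-q^2)^{-\nu/2}\exp\Big\{\frac{2qy^\top y'-q^2(\|y\|^2+\|y'\|^2)}{2(1-q^2)}\Big\}.
$$

It is the density of $N(qy',(1-q^2)I_\nu)$ with respect to $N(0,I_\nu)$, and composing two such kernels multiplies their parameters. Since $\|y\|^2+\|y'\|^2\ge2\,\mathrm{sign}(q)\,y^\top y'$,

$$
\mathcal M_q(y,y')\le(1-q^2)^{-\nu/2}\exp\{qy^\top y'/(1+|q|)\}.\tag{S.8}
$$

For $0<q<1$, replace $\sqrt t\eta$ in (3.1) by $q\sqrt t\eta+\sqrt{1-q^2}\,Zu$. The resulting law has $\mathbb Q$-density $\Lambda_\eta^q(W)=E_u\mathcal M_q(Wu,\sqrt t\eta)$. Under $\mathbb Q$, the vectors $Wu$ and $Wu'$ are standard normal with correlation $\rho$. Hence

$$
E_{\mathbb Q}\Lambda_\eta^q\Lambda_{\eta'}^{q'}=E\mathcal M_{qq'\rho}(\sqrt t\eta,\sqrt t\eta').
$$

By (S.6), (S.8) and dominated convergence, this has a limit as $q,q'\uparrow1$. Thus $\Lambda_\eta^q$ is Cauchy in $L^2(\mathbb Q)$. The corresponding laws converge weakly to $\mathbb P_\eta$, so the limit is its density, and $\mathcal K(\eta,\eta')=E\mathcal M_\rho(\sqrt t\eta,\sqrt t\eta')>0$.

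Put $R=\eta^\top\eta'$. By (S.8), the symmetry of $\rho$, Cauchy–Schwarz and (S.6),

$$
\mathcal K(\eta,\eta')\le E\big[(1-\rho^2)^{-\nu/2}\cosh(tR\rho)\big]\le e^{\nu/M}\{E\cosh(2tR\rho)\}^{1/2}.
$$

Use (S.7) when $|R|\le M/3$, and $|\rho|\le1$ otherwise. This gives

$$
\log\mathcal K(\eta,\eta')\le\nu/M+2R^2/M+t|R|\,1\{|R|>M/3\}.
$$

Finally, $|R|\le\max\{\|\eta\|^2,\|\eta'\|^2\}$. Under any coupling, the chi-squared tail bound shows that the last term has mean at most $Cte^{-cM}\le\nu/M$. ∎

**Proof of Proposition 2.** Let $D_l=(T,W_1,\dots,W_l)$ in the complete chain, and let $\xi=(\xi_0,\dots,\xi_{L-1})$. Let $\mu_l$ be the unconditional joint law of two conditionally independent draws $\xi,\xi'$ from the posterior given $D_l$. Both marginals of $\mu_l$ equal the prior. Define

$$
R_j=\eta_j^\top\eta_j',\qquad V_l=\sum_{j=l}^L\big(1+E_{\mu_L}R_j^2/n\big).
$$

Let $\mathbb P$ be the law of $D_L$. Let $\mathbb P^{(l)}$ be its law after $W_l,\dots,W_L$ are replaced by independent draws from $\mathbb Q$. We first show that

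$$
\mathrm{KL}(\mu_L\|\mu_{l-1})+\mathrm{KL}(\mathbb P\|\mathbb P^{(l)})\le\frac{2n}MV_l,\qquad1\le l\le L.\tag{S.9}
$$

Put $F_\xi=\prod_{j\ge l}\Lambda_{\eta_j}(W_j)$, and let $\bar F$ be its average over the posterior of $\xi$ given $D_{l-1}$. Then $\bar F=d\mathbb P/d\mathbb P^{(l)}$. Consider two laws of $(D_L,\xi,\xi')$. Under $\mathbb A$, we have $D_L\sim\mathbb P$, and $\xi,\xi'$ are independent posterior draws given $D_L$. Under $\mathbb B$, we have $D_L\sim\mathbb P^{(l)}$, and $\xi,\xi'$ are independent posterior draws given $D_{l-1}$. By Bayes' formula and the definition of $\mathcal K$,

$$
\frac{d\mathbb A}{d\mathbb B}=\frac{F_\xi F_{\xi'}}{\bar F},\qquad
E_{\mathbb B}(F_\xi F_{\xi'}\mid\xi,\xi')=\prod_{j\ge l}\mathcal K(\eta_j,\eta_j')=:\mathcal K_l .
$$

With $f=d\mu_L/d\mu_{l-1}$, it follows that $E_{\mathbb A}(f\bar F/\mathcal K_l)\le E_{\mathbb B}f=1$. Jensen's inequality gives

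$$
E_{\mathbb A}\log f+E_{\mathbb A}\log\bar F\le E_{\mathbb A}\log\mathcal K_l .
$$

The left side is that of (S.9), and Lemma 1 bounds the right side by $2nV_l/M$.

Next we bound $V_{l+1}$ in terms of $V_l$, for $l<L$. The variable $D_{l-1}$ is independent of $(\xi_j)_{j\ge l}$. Under $\mu_{l-1}$, the sequences $(\eta_j)_{j>l}$ and $(\eta_j')_{j>l}$ are therefore independent draws from the prior. Put $\phi_j=\min\{|R_j|,8n\}^2/n$. Bernstein's inequality gives $E_{\mu_{l-1}}e^{2c\phi_j}\le2$ for $j>l$. Among these $\phi_j$, those with odd indices are independent, and so are those with even indices. By Cauchy–Schwarz,

$$
\log E_{\mu_{l-1}}\exp\Big(c\sum_{j>l}\phi_j\Big)\le L-l .
$$

The variational inequality $E_\mu\psi\le\mathrm{KL}(\mu\|\mu')+\log E_{\mu'}e^\psi$ and (S.9) now give

$$
\sum_{j>l}E_{\mu_L}\phi_j\le C(n/M)V_l+C(L-l).
$$

The truncation costs little, because

$$
E_{\mu_L}R_j^2\,1\{|R_j|>8n\}\le2E\|\eta_j\|^4\,1\{\|\eta_j\|^2>8n\}\le C .
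$$

For $M\ge Cn$, we conclude that

$$
V_{l+1}\le V_l/2+C(L-l).
$$

Since $V_1\le CnL$ and $2^L\ge n^2$, iteration yields $V_L\le C2^{-L}nL+C\sum_{i\ge1}i2^{-i}\le C$. The broken chain has law $\mathbb P^{(L)}$, so (S.9) with $l=L$ completes the proof. ∎

### D Proofs of the lower bounds

Any $k$-sparse vector with squared norm at most $\tau_k$ satisfies the coefficient constraints in $\Theta$. Predictors not mentioned in a construction are identically zero. We take $M=C_1n$. Only $t\le p$ is relevant and $\log p\le n$, so Lemma 1 and Proposition 2 apply. The inequalities of Assouad, Pinsker and van Trees are in Tsybakov (2009, Chapter 2).

**Proof of the lower bounds in Theorem 2.** Fix $m\le n$ with $\tau_m\lambda_m>0$. On the first $m$ coordinates, take $\Sigma=\lambda_mI_m$ and $\boldsymbol\beta\in\{-\delta,\delta\}^m$, where $\delta^2=\min\{\tau_m/m,\sigma^2/(n\lambda_m)\}$. Projecting a predictor onto the linear functions in $L^2(N(0,\Sigma))$ does not increase its risk. Neighboring vertices of the cube have Kullback–Leibler divergence at most 2. Assouad's lemma therefore bounds the risk below by $cm\lambda_m\delta^2$. Maximizing over $m$ gives $c\Psi(n)$, even when $\Sigma$ is known.

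Now fix $t$ with $d=Mt^2\le p$. Put $k=Mt$ and $h=\min\{\lambda_1,t\lambda_d\}$, and assume $\tau_kh>0$. Draw $T\sim N(0,I_{2n})$ and generate $W$ by (3.1) with $\eta=T$. Use the rows of $\sqrt{h/t}\,W$ as predictors, and set $\boldsymbol\beta=\sqrt{\tau_k}\,u$. Given $u$, the rows are independent Gaussian vectors. Their covariance has one eigenvalue equal to $h$ and $d-1$ equal to $h/t$, so the parameter is in $\Theta$. The regression function at row $i$ equals $\sqrt{\tau_kh}\,T_i$. By Jensen's inequality and Lemma 1, the mutual information satisfies

$$
I(T;W)\le E\,\mathrm{KL}(\mathbb P_T\|\mathbb Q)\le E\log\mathcal K(T,T)\le32n^2/M\le n .
$$

Train any estimator on the first $n$ rows, and apply it separately to each of the last $n$. The predictions depend only on $W$, $T_{1:n}$ and independent noise, and

$$
I(T_{n+1:2n};W,T_{1:n})=I(T_{n+1:2n};W\mid T_{1:n})\le n .
$$

If a variable carries $I$ nats about a standard normal vector in $\mathbb R^n$, any reconstruction from it has mean squared error at least $e^{-2I/n}$ per coordinate (Cover and Thomas, 2006, Chapter 10). The Bayes prediction risk is thus at least $e^{-2}\tau_kh$. Maximizing over $t$ gives $e^{-2}\Phi(C_1n)$. ∎

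**Proof of (4.2).** By scaling, assume $\|x\|=1$. For the first term, take $\Sigma=\lambda_1xx^\top$ and $\boldsymbol\beta=\gamma x$ with $\gamma^2\le\tau_{s_x}$. Then $\kappa_x^2=1/\lambda_1$, and the Fisher information for $\gamma$ is $n\lambda_1/\sigma^2$. The squared cosine prior on this interval has information $\pi^2/\tau_{s_x}$. The van Trees inequality gives the first term, which is read as zero if $\tau_{s_x}=0$.

For the second term, fix $t$ with $n_+t^2\le p$, and put

$$
h=\min\{\lambda_{2L}/8,\ t\lambda_{n_+t^2}\},\qquad\delta^2=\tau_{n_+t}/(L+1).
$$

We may assume that both are positive. Take two independent chains $(T,W_1,\dots,W_L)$ and $(\tilde T,\tilde W_1,\dots,\tilde W_L)$. Under $H_0$, the first is complete and the second is broken. Under $H_1$, the first is broken and the second is complete. By Proposition 2, Pinsker's inequality and the triangle inequality, the two joint laws are within total variation distance $1/2$ when $C_1$ is large.

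Under both hypotheses, build the data in the same way. On the support of $x$, let $X_i$ equal $\sqrt h(T_i+\tilde T_i)x$. On $2LMt^2$ other coordinates, place the $i$th rows of the matrices $\sqrt{h/t}\,W_l$ and $\sqrt{h/t}\,\tilde W_l$. This uses at most $n_+t^2$ coordinates. Set

$$
Y_i=\delta\sqrt h\,T_i+\epsilon_i .
$$

Given the loadings $u_l$ and $\tilde u_l$, the observations are independent and follow (2.1), with the following coefficients.

- Under $H_0$, we have $\sqrt hT=\sum_l\sqrt{h/t}\,W_lu_l$. So $\boldsymbol\beta$ equals $\delta u_l$ on the blocks of the first chain and zero elsewhere, and $\gamma_x=0$.
- Under $H_1$, we have $\sqrt hT=\sqrt h(T+\tilde T)-\sum_l\sqrt{h/t}\,\tilde W_l\tilde u_l$. So $\boldsymbol\beta$ equals $\delta x$ on the support of $x$, $-\delta\tilde u_l$ on the blocks of the second chain, and zero elsewhere, and $\gamma_x=\delta$.

In both cases $\boldsymbol\beta$ has at most $n_+t$ nonzero entries and squared norm at most $\tau_{n_+t}$.

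To check the eigenvalues, consider the $2L$ orthonormal directions formed by $x$ and the loadings of all blocks except the replaced one. The coordinates of $X_i$ in these directions are $\sqrt h$ times $T_i+\tilde T_i$, $\eta_{l,i}$ and $\tilde\eta_{l,i}$. The first of these variables has variance 2, and the covariance matrix of the others has norm at most 4. This block of $\Sigma$ therefore has norm at most $8h\le\lambda_{2L}$. The orthogonal component of $X_i$ is independent of these coordinates, and its covariance has eigenvalues $h/t\le\lambda_{n_+t^2}$ or zero. Since the rank of $\Sigma$ is at most $n_+t^2$, the parameter is in $\Theta$.

Under either hypothesis exactly one chain is broken. Hence $x^\top X_i$ has conditional variance $h/L$ given the component of $X_i$ orthogonal to $x$, and $\kappa_x^2=L/h$. An estimator with error below $\delta/2$ identifies the hypothesis, while the two error probabilities of any test sum to at least $1/2$. Therefore

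$$
\mathcal R_x\ge\frac{\delta^2h}{16L}\ge\frac c{L^2}\,\tau_{n_+t}\min\{\lambda_{2L},\ t\lambda_{n_+t^2}\}.
$$

Maximizing over $t$ completes the proof. ∎

### E Proofs of the corollaries

**Proof of Corollary 1.** Monotonicity gives

$$
\Phi(n_+,\lambda_{2L})\le\Phi(C_1n)\le\Phi(n)\le\Phi(n_-).
$$

For the reverse comparison, put $q=n_+/n_-\le C\ell^4$. Given $t$ with $n_-t^2\le p$, let $t'=\max\{1,\lfloor t/\sqrt q\rfloor\}$. Then $t/(2\sqrt q)\le t'\le t$ and $n_+t'^2\le p$. The indices $n_+t'$ and $n_+t'^2$ are at most $q$ times $n_-t$ and $n_-t^2$, respectively. By regularity, the corresponding profile values are smaller by at most a power of $\ell$. The same holds for $\lambda_{2L}$ relative to $\lambda_1$. Thus $\Phi(n_-)\approx\Phi(n_+,\lambda_{2L})$, and Theorems 1 and 2 give the claims. ∎

**Proof of Corollary 2.** Here $\ell=n^{o(1)}$, both profiles are regular, and $\Psi(n)\asymp n^{-(a+b)/(1+a+b)}$. Also

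$$
\Phi(n)=\max_{t\le\sqrt{p/n}}(nt)^{-b}\min\{1,\ n^{-a}t^{1-2a}\}.
$$

If $2a+b\ge1$, the maximum is at $t=1$. Otherwise the expression increases until $t=n^{a/(1-2a)}$ and is non-increasing afterwards. The assumption on $p$ puts this value in the allowed range. In both cases $\Phi(n)\asymp n^{-r}$.

If $b\le1$, then $B_n\le\Phi(n_-)$. If $b>1$, then $B_n=n^{-1}n_-^{-a}\le1/n$. Theorems 1 and 2, with the comparison in the previous proof, now give both exponents.

If $a+b<1$, then $r\le a+b<1$, so $n\mathcal R_x\to\infty$. If $a+b>1$ and $a>0$, then $r=a+b$ and $\ell^4\{\Phi(n_-)+B_n\}=o(1/n)$. In that case (4.1) and the first term of (4.2) give $n\mathcal R_x\to\sigma^2$. ∎
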